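# Classification of Nonparametric Regression Functions in Panels without a Common Support

Claude

*Autonomous unpublished manuscript*

We consider a nonparametric panel model with individual and time fixed effects whose regression curves fall into finitely many unknown classes. Vogt and Linton (2015, 2017) recover the classes when every individual's regressor ranges over the whole domain. We keep their conditions on dependence, moments and sample sizes, but confine each regressor to an unknown interval of its own. The classes are still recovered exactly if these intervals overlap sufficiently. No overlap is needed if the first $r$ derivatives tell the curves apart at every point, the intervals of each class become dense, and their lengths are of larger order than $(\log T/T)^{1/(2r)}$, where $T$ is the number of periods. For short, evenly spread intervals we obtain a recovery threshold with an explicit constant, which is sharp for Gaussian errors and designs of a common shape. Finally, if a class has $N$ observations and its intervals have length of order $\ell$ and cover the domain evenly, the optimal pointwise rate for its curve is $N^{-2/5}+(N\ell^2)^{-1/2}$. We also give conditions for asymptotic normality.

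**Key words:** Classification of regression curves; exact recovery; fixed effects; limited overlap; panel data.
**AMS 2020 subject classifications:** 62G08; 62G20; 62H30.

## 1 Introduction

Methods for grouping nonparametric regression curves usually estimate one curve per individual and then compare the estimates. This presupposes that all curves are observed on the same domain. In many panels, however, the regressor varies far more between individuals than over time, so that each individual reveals only a piece of its curve. This paper studies when the classes can be reconstructed from such pieces.

We observe $\{(Y_{it},X_{it}):1\le i\le n,\ 1\le t\le T\}$ from the model of Vogt and Linton (2015),

$$Y_{it}=m_i(X_{it})+\alpha_i+\gamma_t+\varepsilon_{it},\qquad \mathbb E[\varepsilon_{it}|X_{it}]=0. \tag{1.1}$$

The fixed effects $\alpha_i$ and $\gamma_t$ are unrestricted. There is an unknown partition $G_1,\dots,G_{K_0}$ of $\{1,\dots,n\}$, with $K_0$ fixed and unknown, and there are distinct functions $g_1,\dots,g_{K_0}$ on $[0,1]$ such that

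$$m_i=g_k\quad\text{for } i\in G_k. \tag{1.2}$$

The support of $X_{it}$ is an unknown interval $S_i\subseteq[0,1]$ of length $\ell_i$, which we call the *window* of $i$. Since $\alpha_i$ absorbs constants, we identify curves that differ by a constant and normalize by $\int_0^1g_k=0$.

The main results of Vogt and Linton (2015, Theorems 3.1–3.3) are exact recovery of the partition and a normal limit for the class curves at the rate $(|G_k|T)^{-2/5}$. They require $S_i=[0,1]$ for all $i$. This restriction matters in practice: in their application to the FTSE 100 and FTSE 250, only 127 stocks remain after those with a small support are discarded. Common support is also assumed in the multiscale theory of Vogt and Linton (2020). It is built into the time-varying coefficient models of Chen (2019) and Su et al. (2019), where the argument of the curves is rescaled time. In linear models, such as those of Bonhomme and Manresa (2015) and Su et al. (2016), the issue does not arise, because a piece of a line determines the line.

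Partially observed curves are familiar in functional data analysis; see James and Sugar (2003) for model-based clustering, Delaigle and Hall (2013) for supervised classification, and Lin and Wang (2022) for mean and covariance estimation. We know of no exact recovery result that covers (1.1) with differing windows. The particular difficulty is that $\alpha_i$ erases the level of each piece. A short window shows little more than a slope, and the slopes of two classes agree at every interior extremum of $g_k-g_{k'}$.

We obtain three kinds of results.

1. *Exact recovery does not need a common support.* Theorem 3.1 replaces it by a chain of overlaps and includes the common support case. Theorem 3.2 needs no overlap when the first $r$ derivatives distinguish the curves everywhere, as is generically true for $r=2$. Here the windows must become dense and must not be too short.

2. *Short windows have a sharp threshold.* Theorems 3.3 and 4.1 determine it for evenly spread windows and classes of comparable size. For example, take uniform designs on windows of length $\ell\to0$ with $n\ell\ge n^c$, independent $N(0,\sigma^2)$ errors, and curves whose slopes cross transversally. If $D$ is the smallest difference of second derivatives at a crossing, the threshold is
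$$T\ell^4D^2=5760\,\sigma^2\log(n\ell).$$

3. *The estimation rate has a phase transition.* Let $N=|G_k|T$. For windows of length of order $\ell$ that cover $[0,1]$ evenly, the rate $N^{-2/5}$ is attainable if and only if $\ell$ is at least of order $N^{-1/10}$ (Theorems 3.4 and 4.2).

Several of our tools are borrowed. Merging pieces in the order of their overlap is the greedy rule of sequence assembly (Motahari et al., 2013). Tangent information is used to separate intersecting manifolds by Arias-Castro et al. (2017), and the removal of isolated points before linking goes back at least to Ester et al. (1996). That a reassignment step can attain the Gaussian error exponent is known for mixtures (Lu and Zhou, 2016). Our curve estimator smooths an undersmoothed pilot, as in Horowitz et al. (2006), and its analysis follows the pattern of Newey (1997).

Section 2 defines the estimators, Section 3 gives their asymptotic properties, and Section 4 contains the lower bounds. The proofs are in the Appendix.

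## 2 Estimation

### 2.1 Estimation of the pieces of $m_i$

We remove the time effects by setting $\widehat Y_{it}=Y_{it}-(n-1)^{-1}\sum_{j\ne i}Y_{jt}$. With $U_{jt}=m_j(X_{jt})-\mathbb Em_j(X_{jt})+\varepsilon_{jt}$ and $\overline U_{it}=(n-1)^{-1}\sum_{j\ne i}U_{jt}$,

$$\widehat Y_{it}=m_i(X_{it})+a_i+\varepsilon_{it}-\overline U_{it}, \tag{2.1}$$

where $a_i$ does not depend on $t$. Let $\widehat S_i=[\min_tX_{it},\max_tX_{it}]$. If $1/b$ is an integer, the intervals $[(j-1)b,jb]$ are called *$b$-cells*.

From the observations of $i$ with $X_{it}$ in an interval $I$, we compute the mean $\widehat x_i(I)$ of the $X_{it}$ and the mean $\widehat m_i(I)$ of the $\widehat Y_{it}$. We also fit a polynomial of a given degree $r$ by least squares and collect its first $r$ derivatives at $\widehat x_i(I)$ in the vector $\widehat J_i(I)$. For $i\in G_k$, this estimates the *jet*

$$J_k(x)=\big(g_k'(x),\dots,g_k^{(r)}(x)\big)$$

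at $x=\widehat x_i(I)$. We omit $I$ when all observations of $i$ are used. Jets are compared in the maximum norm, and the superscript $(j)$ denotes the $j$-th coordinate.

### 2.2 Estimation of the groups $G_1,\dots,G_{K_0}$

None of the following algorithms uses $K_0$ or the true windows.

**Algorithm 1: overlapping windows.** Let $b=1/\lceil\log T\rceil$. The common cells of $i$ and $j$ are the $b$-cells in $\widehat S_i\cap\widehat S_j$. We say that $i$ and $j$ *conflict* if $\widehat m_i(I)-\widehat m_j(I)$ varies by more than $\sqrt b$ over their common cells.

Start from singletons and go through all pairs $(i,j)$ in decreasing order of the number of common cells. Merge the current clusters of $i$ and $j$ unless a member of one conflicts with a member of the other.

**Algorithm 2: windows of any length.** Choose $d,\rho>0$ with $1/d$ an integer. If $|\widehat S_i|\le4d$, represent $i$ by the point $(\widehat x_i,\widehat J_i)$. Otherwise, represent it by the points $(\widehat x_i(I),\widehat J_i(I))$ for all $d$-cells $I\subseteq\widehat S_i$.

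Link two points if their locations differ by at most $18d$ and their jets by at most $\rho$. Assign each individual to the connected component of its leftmost point.

**Algorithm 3: short windows near the threshold.** Choose $d,\rho>0$ and let $\mathcal N_i=\{j:|\widehat x_j-\widehat x_i|\le4d\}$. Link $i$ and $j$ if $j\in\mathcal N_i$ and $|\widehat J_i-\widehat J_j|\le\rho$.

*1st Step:* Retain the individuals with at least $\rho|\mathcal N_i|$ links. Let $\widetilde G_1,\widetilde G_2,\dots$ be the connected components of the graph on the retained individuals.

*2nd Step:* Let $\widetilde J_{k,i}$ be the coordinatewise median of $\{\widehat J_j:j\in\mathcal N_i\cap\widetilde G_k\}$. Assign each $i\in\{1,\dots,n\}$ to a class $k$ which minimizes

$$\widehat d_k(i)=\big|\widehat J_i^{(r)}-\widetilde J_{k,i}^{(r)}\big|+\frac\rho d\max_{1\le j<r}\big|\widehat J_i^{(j)}-\widetilde J_{k,i}^{(j)}\big|.$$

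The second term is zero for $r=1$. Undefined quantities may be given arbitrary values. Whichever algorithm is used, we denote the resulting classes by $\widehat G_k$.

### 2.3 Estimation of the functions $g_1,\dots,g_{K_0}$

Individual curve estimates cannot simply be averaged, since they have different domains and unknown levels. Let $\widehat N=|\widehat G_k|T$ and $M=\lceil\widehat N^{1/3}\rceil$. Let $\mathcal S$ be the space of continuous functions with integral zero that are linear on each $1/M$-cell. Define

$$\widetilde g_k\in\operatorname*{argmin}_{\varphi\in\mathcal S}\sum_{i\in\widehat G_k}\ \sum_{T/4<|t-s|<3T/4}\big(\widehat Y_{it}-\widehat Y_{is}-\varphi(X_{it})+\varphi(X_{is})\big)^2.$$

Differencing removes $a_i$, and using only distant periods avoids the bias described by Nickell (1981). With a kernel $K$, $K_h(x)=K(x/h)/h$ and $h=c_k\widehat N^{-1/5}$ for a constant $c_k>0$, our estimator is

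$$\widehat g_k(w)=\int_0^1K_h(x-w)\widetilde g_k(x)\,dx.$$

## 3 Asymptotics

### 3.1 Assumptions

The windows, the classes and the laws of the time series may depend on $(n,T)$. The positive constants $c$ and $C$ do not depend on $i$, $n$ or $T$.

**(C1)** The series $\{(X_{it},\varepsilon_{it}):t\in\mathbb Z\}$ are independent across $i$ and strictly stationary. Their strong mixing coefficients at lag $j$ are at most $Ce^{-cj}$.

**(C2)** Each $g_k$ has two continuous derivatives. The variable $X_{it}$ has a density $f_i$ with support $S_i$, and $c\le\ell_if_i\le C$ on $S_i$. For $j\ge1$, the pair $(X_{it},X_{it+j})$ has a density bounded by $C/\ell_i^2$.

**(C3)** For some $\theta>4$ and $j^*\ge1$, we have $\mathbb E[|\varepsilon_{it}|^\theta|X_{it}]\le C$ and $\mathbb E[|\varepsilon_{it}\varepsilon_{it+j}|\,|X_{it},X_{it+j}]\le C$ for all $j\ge j^*$.

**(C4)** $T\to\infty$ and $2\le n\le CT$.

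**(C5)** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

For $S_i=[0,1]$, conditions (C1)–(C4) follow from those of Vogt and Linton (2015). Algorithms 2 and 3 need one more condition.

**(D)** The $g_k$ have $r$ continuous derivatives, and $J_k(x)\ne J_{k'}(x)$ for all $x\in[0,1]$ and $k\ne k'$. The tuning parameters satisfy $\rho\to0$ and $\omega(d)=o(\rho)$, where
$$\omega(d)=d+\max_k\sup_{|x-y|\le d}|g_k^{(r)}(x)-g_k^{(r)}(y)|.$$

For $r=2$, the requirement on the jets says that all zeros of $g_k'-g_{k'}'$ are simple. This is an open condition in $C^2$. It is also dense, because by Sard's theorem it holds after adding linear functions with almost any slopes. Note that $r$ is an input of the algorithms.

### 3.2 Main results

We say that an algorithm *recovers the classes* if its output equals the partition $\{G_1,\dots,G_{K_0}\}$ with probability tending to one. In that case it also estimates $K_0$ consistently.

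**Theorem 3.1.** *Let (C1)–(C4) hold. Fix $\lambda\in(0,1]$ and call $i$ and $j$ adjacent if $|S_i\cap S_j|\ge\lambda$. Suppose that*

*(a) each class is connected under adjacency;*

*(b) any two classes contain a pair of adjacent members, one from each;*

*(c) no difference $g_k-g_{k'}$ with $k\neq k'$ is constant on an interval of length $\lambda$.*

*Then Algorithm 1 recovers the classes.*

Under common support, (a)–(c) hold with $\lambda=1$. With our convention on additive constants, this is the setting of Theorems 3.1 and 3.2 of Vogt and Linton (2015). The algorithm does not need to know $\lambda$.

Some condition like (c) is unavoidable. Suppose that $g_1-g_2$ is constant on $[u,v]$ and that every window lies in $[0,v]$ or in $[u,1]$. We can then exchange the two curves to the right of $v$, up to constants, together with the labels of the individuals observed there. After adjusting the $\alpha_i$, the data are unchanged.

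The next result requires no overlap.

**Theorem 3.2.** *Let (C1)–(C4) and (D) hold, with $1/d$ an integer not exceeding $\log T$. Suppose that every interval of length $d$ in $[0,1]$ meets a window of each class, and that*
$$\min_i\,T\ell_i^{2r}\rho^2/\log T\to\infty.$$
*Then Algorithm 2 recovers the classes.*

The parameters $d$ and $\rho$ may tend to zero arbitrarily slowly. Suitable values therefore exist whenever the largest gap left by the windows of each class tends to zero and $\min_iT\ell_i^{2r}/\log T\to\infty$. The class sizes may be very unequal, long and short windows may be mixed, and the windows may be pairwise disjoint.

We now turn to the exact threshold. Let $K_0\ge2$, and let $r$ be the smallest order for which the jets are distinct everywhere. Then

$$D=\min\big\{|g_k^{(r)}(x)-g_{k'}^{(r)}(x)|:\ x\in[0,1],\ k\ne k',\ g_k^{(j)}(x)=g_{k'}^{(j)}(x)\text{ for }1\le j<r\big\}$$

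is a minimum over a non-empty compact set, and $D>0$.

Write the residual of $x^r/r!$ after projection in $L_2(f_i)$ on the polynomials of lower degree as $s_i\pi_i(x)$, where $s_i>0$ and $\mathbb E\pi_i^2(X_{it})=1$. By (C2), $s_i$ is of order $\ell_i^r$. For a uniform design, $\pi_i$ is a normalized Legendre polynomial and

$$s_i^2=\frac{\ell_i^{2r}}{2r+1}\Big(\frac{r!}{(2r)!}\Big)^2. \tag{3.1}$$

Let $\sigma_i^2\in[c,C]$ be an upper bound on the long-run variance of $\pi_i(X_{it})\varepsilon_{it}$, and let $\mu_i=\mathbb EX_{it}$. We assume that the windows are short and evenly spread:

**(S)** $n\to\infty$, $\max_i\ell_i\le d$ and $nd\ge n^c$. Every interval of length $d$ in $[0,1]$ contains $\mu_i$ for at least $cnd$ and at most $Cnd$ members of each class.

Set $\nu=n$ if $r=1$ and $\nu=nd$ if $r\ge2$.

**Theorem 3.3.** *Let (C1)–(C4), (D) and (S) hold, with $r$ minimal and $\rho\ge(\log n)^{-1/4}$. If, for some $\delta>0$,*
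$$\min_i\frac{Ts_i^2D^2}{\sigma_i^2}\ge(8+\delta)\log\nu, \tag{3.2}$$
*then Algorithm 3 recovers the classes. This remains true, with the same $D$, if polynomials of degree less than $r$ with coefficients tending to zero are added to the curves.*

The errors need not be Gaussian or serially independent here. Theorem 4.1 shows that the constant 8 cannot be lowered.

Finally, we consider $\widehat g_k$. Let $n_k=|G_k|$ and $N=n_kT$. We assume that the class covers the domain evenly:

**(E)** There is $\ell=\ell_{n,T}\in(0,1]$ with $N\ell^2\to\infty$ and $c\ell\le\ell_i\le\ell$ for $i\in G_k$. Every interval of length $c\ell$ in $[0,1]$ lies in at least $cn_k\ell$ windows of $G_k$, and every point lies in at most $Cn_k\ell$ of them.

Under common support, (E) holds with $\ell=1$. From now on, $\mathcal S$ and $h$ refer to the values for $\widehat N=N$. Define

$$\langle\varphi,\psi\rangle=T\sum_{i\in G_k}\operatorname{Cov}\big(\varphi(X_{it}),\psi(X_{it})\big),$$

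which is an inner product on $\mathcal S$ under (E). Fix $w\in(0,1)$, and let $\psi_w\in\mathcal S$ satisfy $\langle\psi_w,\varphi\rangle=\int K_h(x-w)\varphi(x)dx$ for all $\varphi\in\mathcal S$. Put

$$L=\sum_{i\in G_k}\sum_{t=1}^T\big(\psi_w(X_{it})-\mathbb E\psi_w(X_{it})\big)\varepsilon_{it},\qquad e_N=N^{-2/5}+(N\ell^2)^{-1/2},$$

as well as $B_k(w)=\frac12g_k''(w)\int u^2K(u)du$ and $v_i(x)=\mathbb E[\varepsilon_{it}^2|X_{it}=x]$.

**Theorem 3.4.** *Let (C1)–(C5) and (E) hold. Suppose that $\mathbb P(\widehat G_k=G_k)\to1$, as is the case after relabelling under any of Theorems 3.1–3.3.*

*(i) $\widehat g_k(w)-g_k(w)=O_p(e_N)$.*

*(ii) If $n\to\infty$ and $\operatorname{Var}L\ge ce_N^2$, then*
$$\frac{\widehat g_k(w)-g_k(w)-h^2B_k(w)}{\sqrt{\operatorname{Var}L}}\xrightarrow{d}N(0,1).$$

*(iii) Let $n\to\infty$ and $\ell N^{1/10}\to\infty$. Suppose that $n_k^{-1}\sum_{i\in G_k}f_i(x)\to f_*>0$ and $n_k^{-1}\sum_{i\in G_k}v_i(x)f_i(x)\to v_*$ uniformly over $|x-w|\le2h$. Then*
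$$\sqrt{Nh}\,\big(\widehat g_k(w)-g_k(w)\big)\xrightarrow{d}N\Big(c_k^{5/2}B_k(w),\ \frac{v_*}{f_*^2}\int K^2\Big).$$

The proof shows that $\langle\psi_w,\psi_w\rangle$ is of exact order $e_N^2$. Hence the variance condition in (ii) holds, for example, if the errors are serially uncorrelated given the regressors and $v_i\ge c$.

If the members of the class share one density, the variance in (iii) is that of Theorem 3.3 of Vogt and Linton (2015), and the bias is theirs without the term involving $f_i'$. For bounded $n$ we assert only (i), since $\overline U_{it}$ in (2.1) is then not negligible.

## 4 Lower Bounds

In this section, (C1)–(C4) hold, $\gamma_t=0$, and the errors are i.i.d. $N(0,\sigma^2)$ and independent of the regressors. We may then take $\sigma_i=\sigma$ in (3.2).

**Theorem 4.1.** *Let the curves satisfy (D) with $K_0\ge2$ and $r$ minimal. Let the $f_i$ be translates of one another, so that $\ell_i=\ell$ and $s_i=s$. Suppose that (S) holds with $d\le C\ell$ and that, for some $\delta\in(0,8)$,*
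$$Ts^2D^2/\sigma^2\le(8-\delta)\log\nu.$$
*Then one can add to one curve a polynomial of degree less than $r$, with coefficients tending to zero, such that the following holds. For every estimator, even one that knows the curves and the windows, the worst-case probability of finding the partition tends to zero. The worst case is taken over the $\alpha_i$ and over the partitions that satisfy (S) with the bounds $cnd/2$ and $2Cnd$.*

Theorems 3.3 and 4.1 thus match for every such arrangement of the windows. For $r=2$, formula (3.1) gives $s^2=\ell^4/720$, which yields the threshold stated in the Introduction.

**Theorem 4.2.** *Let (E) hold and fix $w\in(0,1)$. There is $c'>0$ such that, for large $T$, every estimator $\check g$ satisfies*
$$\sup\ \mathbb P\big(|\check g-g_k(w)-\varphi(w)|\ge c'e_N\big)\ge c',$$
*even if it knows the partition. Here class $k$ has the curve $g_k+\varphi$, and the supremum is over the $\alpha_i$ and all $\varphi\in C^2$ with $\int\varphi=0$ and $\sup|\varphi''|\le1$.*

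## Appendix A

The constants $c$ and $C$ may change from line to line. In the proofs of Theorems 3.1–3.3, bounds on random quantities hold uniformly over individuals and cells, on an event whose probability tends to one.

For bounded $\varphi$, consider the sequences

$$\varphi(X_{it})-\mathbb E\varphi(X_{it}),\qquad\varphi(X_{it})\varepsilon_{it},\qquad\varphi(X_{it})\overline U_{it}.$$

They are centred and stationary with bounded $\theta$-th moments. Mixing coefficients are subadditive over independent series (Bradley, 2005, Section 5), so theirs are at most $CTe^{-cj}$. By Davydov's inequality, a sum of $p$ consecutive terms has variance at most $Cp$ for the first two sequences. For the third, the bound is $Cp/n$, because $\overline U_{it}$ is independent of series $i$ and its absolute autocovariances sum to $O(1/n)$. Lemma B.1 therefore gives, for any collection of $O(n\log T)$ such sequences with uniformly bounded $\varphi$,

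$$\text{all time averages are at most }C\sqrt{\log T/T}\text{ in absolute value.} \tag{A.1}$$

### Proof of Theorem 3.1

A $b$-cell $I\subseteq S_i$ has probability at least $cb$. By (A.1) and (2.1), every such cell contains observations, and

$$|\widehat m_i(I)-a_i-m_i(x)|\le Cb\quad\text{for }x\in I.$$

Hence members of the same class never conflict. Moreover, the common cells of $i$ and $j$ form an interval in $S_i\cap S_j$ of length at least $|S_i\cap S_j|-4b$. Call a pair *long* if this interval has length at least $\lambda-4b$. Adjacent pairs are long, and the algorithm treats all long pairs first.

By (c) and compactness, each $g_k-g_{k'}$ oscillates by at least a fixed positive amount on every interval of length $\lambda-4b$, once $T$ is large. So every long pair from different classes conflicts.

By induction, the clusters remain subsets of classes while the long pairs are treated, and every long pair within a class ends up in one cluster. By (a), the clusters equal the classes at the end of this phase. By (b), any two of them contain conflicting members, so no further merger takes place. □

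### Proof of Theorem 3.2

By (A.1), every $d$-cell in $S_i$ contains observations. The endpoints of $\widehat S_i$ are therefore within $2d$ of those of $S_i$. Thus each polynomial fit in the algorithm uses an interval $I$ that is either a $d$-cell in $S_i$ or a whole window $S_i$ with $\ell_i\le8d$.

Fix such an $I$, with $i\in G_k$, and let $p_I=\mathbb P(X_{it}\in I)$. Let $\Pi$ be the vector of orthonormal polynomials of degrees $0,\dots,r$ for the law of $X_{it}$ given $X_{it}\in I$, set to zero outside $I$. By (C2) and rescaling, $|\Pi^{(j)}|\le C|I|^{-j}$ on $I$.

Let $q$ be the Taylor polynomial of $g_k$ of degree $r$ at a point of $I$, which we take to be $\mu_i$ if $I=S_i$. Then $|g_k-q|\le C\omega(d)|I|^r$ on $I$. By (2.1), the fitted polynomial is $a_i+q+\Pi^\top\beta$, where

$$\beta=\widehat H^{-1}\frac1T\sum_{t=1}^T\Pi(X_{it})\big\{\varepsilon_{it}-\overline U_{it}+(g_k-q)(X_{it})\big\},\qquad \widehat H=\frac1T\sum_{t=1}^T\Pi(X_{it})\Pi(X_{it})^\top. \tag{A.2}$$

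We have $\mathbb E\widehat H=p_I\,\mathrm{Id}$ and $p_I\ge c/\log T$. So (A.1) gives $|\beta|\le Cp_I^{-1}\sqrt{\log T/T}+C\omega(d)|I|^r$, and hence

$$\big|\widehat J_i(I)-J_k(\widehat x_i(I))\big|\le C\omega(d)+Cp_I^{-1}|I|^{-r}\sqrt{\log T/T}=o(\rho).$$

For whole windows, the last step is the assumption of the theorem. For cells, it follows from $\rho\ge d\ge1/\log T$.

Consider two points whose locations differ by at most $18d$. Their jets differ by $o(\rho)$ if they come from the same class. Otherwise they differ by at least a positive constant, by (D) and compactness. Such points are therefore linked exactly when they come from the same class.

Every $x\in S_i$ is within $8d$ of the location of a point of $i$. Hence every $x\in[0,1]$ is within $9d$ of a location of each class, and consecutive locations of a class are at most $18d$ apart. The components thus correspond to the classes. □

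### Proof of Theorem 3.3

The argument covers the perturbed curves as well. The perturbation leaves $g_k^{(r)}$ unchanged, and the jets of different classes remain uniformly separated.

*Step 1: expansion of the jets.* Conditions (3.2) and (S) imply $T\ell_i^{2r}\ge c\log n$. We use (A.2) with $I=S_i$. By Lemma B.1 with $x=C\sqrt{\log n}$, both $\widehat H-\mathrm{Id}$ and $T^{-1}\sum_t\Pi(X_{it})\varepsilon_{it}$ are $O(\sqrt{\log n/T})$. The same lemma with $v=1/\log n$ and $x=2$ gives $T^{-1}\sum_t\Pi(X_{it})\overline U_{it}=O(T^{-1/2})$. Therefore

$$\beta=\frac1T\sum_t\Pi(X_{it})\varepsilon_{it}+O\big(T^{-1/2}+\omega(d)\ell_i^r\big),\qquad|\beta|\le C\ell_i^r.$$

The last entry of $\Pi$ is $\pi_i$, whose $r$-th derivative is $1/s_i$. With $\xi_i=(Ts_i)^{-1}\sum_t\pi_i(X_{it})\varepsilon_{it}$, we obtain

$$\widehat J_i^{(j)}=m_i^{(j)}(\mu_i)+O(d)\quad(j<r),\qquad\widehat J_i^{(r)}=m_i^{(r)}(\mu_i)+\xi_i+o(\rho). \tag{A.3}$$

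Here we have used $\omega(d)+(\log n)^{-1/2}=o(\rho)$.

*Step 2: the components.* Call $i$ *good* if $|\xi_i|\le\rho/4$, and *bad* otherwise. These events are independent across $i$. Since $\operatorname{Var}\xi_i\le C/\log n\le C\rho^4$, an individual is bad with probability at most $C\rho^2$. Apply Hoeffding's inequality to a cover of $[0,1]$ by $O(1/d)$ intervals of length $d$. It shows that every interval of length $d$ contains $\mu_i$ for at most $C\rho^2nd$ bad individuals, except with probability $Cd^{-1}\exp(-c\rho^4nd)=o(1)$.

As $|\widehat x_i-\mu_i|\le d$,

$$\{j:|\mu_j-\mu_i|\le2d\}\subseteq\mathcal N_i\subseteq\{j:|\mu_j-\mu_i|\le6d\}.$$

So $\mathcal N_i$ has $O(nd)$ elements, of which $O(\rho^2nd)$ are bad, and it contains at least $cnd$ good members of each class. By (A.3), every good $j\in\mathcal N_i\cap G_k$ satisfies $|\widehat J_j-J_k(\mu_i)|\le\rho/3$.

It follows that good individuals are retained. The good members of a class are connected, because every interval of length $d$ contains $\mu_i$ for one of them.

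Any retained $i$ has more links than bad neighbours and is thus linked to a good individual. Hence $|\widehat J_i-J_k(\mu_i)|\le2\rho$ for some $k$. By the separation of the jets, this $k$ is unique and is the same for linked retained individuals. There are therefore exactly $K_0$ components. After relabelling, $\widetilde G_k$ consists of the good members of $G_k$ and possibly some bad individuals.

In particular, the good members of $G_k$ form a majority in $\mathcal N_i\cap\widetilde G_k$. This yields

$$\widetilde J_{k,i}^{(j)}=g_k^{(j)}(\mu_i)+O(d)\quad(j<r),\qquad\widetilde J_{k,i}^{(r)}=g_k^{(r)}(\mu_i)+O(\rho). \tag{A.4}$$

*Step 3: reassignment.* Let $i\in G_k$ and $k'\ne k$. Write $\Delta=g_k-g_{k'}$ and $\Delta_*(x)=\max_{1\le j<r}|\Delta^{(j)}(x)|$, with $\Delta_*=0$ for $r=1$. By (A.3) and (A.4),

$$\widehat d_{k'}(i)-\widehat d_k(i)=|\Delta^{(r)}(\mu_i)+\xi_i|-|\xi_i|+\frac\rho d\Delta_*(\mu_i)+O(\rho). \tag{A.5}$$

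Let $H=1+\sup|\Delta^{(r)}|$. The right-hand side is positive if $\Delta_*(\mu_i)>Hd/\rho$. Call the remaining $i\in G_k$ *critical*. Since $d/\rho\to0$, compactness gives $|\Delta^{(r)}(\mu_i)|\ge D-o(1)$ for critical $i$. For these, (A.5) is positive unless $|\xi_i|\ge D/2-o(1)$.

There are at most $\nu^{1+o(1)}$ critical individuals. This is trivial for $r=1$. For $r\ge2$, the zeros of the unperturbed $\Delta_*$ are simple zeros of $\Delta^{(r-1)}$, so there are finitely many. On small fixed neighbourhoods of them $|\Delta^{(r)}|\ge D/2$, and elsewhere $\Delta_*$ is bounded away from zero. The critical $\mu_i$ thus lie in boundedly many intervals of length $O(d/\rho)$, and (S) bounds their number by $Cnd/\rho$.

Finally, apply Lemma B.1 to $\pi_i(X_{it})\varepsilon_{it}$ with $v=\sigma_i^2+C/\log T$ and $x=\sigma_i\sqrt{(2+\delta/5)\log\nu}$. By (3.2),

$$\mathbb P\big(|\xi_i|\ge D/2-o(1)\big)\le3\nu^{-1-\delta/11}+CT^{-1-\eta}.$$

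As $n\le CT$, the sum over the critical individuals and the pairs $(k,k')$ tends to zero. □

### Proof of Theorem 3.4

We may replace $\widehat G_k$ by $G_k$. Sums over $i$ run over $G_k$. Write $\|\varphi\|^2=\langle\varphi,\varphi\rangle$ and $\bar f=n_k^{-1}\sum_if_i$. By (E) and (C4), $\bar f\le C$ and $T\le N\le CT^2$.

*Step 1: the norm.* With $c\le1$ from (E), divide $[0,1]$ into $\lceil2/(c\ell)\rceil$ equal intervals $I_j$. Let $\bar\varphi_j$ be the average of $\varphi$ on $I_j$, and let $\bar\varphi$ be the corresponding step function. If $I_j\cup I_{j+1}\subseteq S_i$, then

$$\inf_{a}\int_{I_j\cup I_{j+1}}(\varphi-a)^2\le C\ell\int_{I_j\cup I_{j+1}}\big(\varphi-\mathbb E\varphi(X_{it})\big)^2f_i.$$

Averaging over the at least $cn_k\ell$ such $i$ and summing over $j$ gives

$$\int(\varphi-\bar\varphi)^2+\ell\sum_j(\bar\varphi_{j+1}-\bar\varphi_j)^2\le\frac{C\|\varphi\|^2}N. \tag{A.6}$$

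So $\|\cdot\|$ is a norm on $\mathcal S$. For $\varphi\in\mathcal S$ with $\|\varphi\|=1$, (A.6), the Cauchy–Schwarz inequality and $\int\varphi=0$ yield

$$\sup|\bar\varphi|\le\frac C{\sqrt{N\ell^2}},\qquad\sup_x\int_{|z-x|\le2\ell}\big(\varphi(z)-\bar\varphi(x)\big)^2dz\le\frac CN. \tag{A.7}$$

Splitting $\varphi$ into $\varphi-\bar\varphi$ and $\bar\varphi$, we get $|\int K_h(x-w)\varphi(x)dx|\le Ce_N$. That is, $\|\psi_w\|\le Ce_N$.

For the reverse bound, take for $\varphi$ the centred linear interpolants of $K_h(\cdot-w)$ and of $|\cdot-w|$. Their integrals against $K_h(\cdot-w)$ have exact orders $1/h$ and $1$. Their squared norms are at most $CN/h$ and $N\ell^2$. Hence $\|\psi_w\|\ge ce_N$.

Every point lies in an interval of length $\min(1/M,\ell)$ on which $\varphi$ is linear. The square of a linear function is at most four times its mean square over such an interval. Thus (A.7) implies, for $\|\varphi\|=1$ and $|x-y|\le\ell$,

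$$|\varphi(x)-\varphi(y)|^2\le\zeta^2:=C(M+1/\ell)/N. \tag{A.8}$$

Since $N\ell^2\to\infty$, we have $M\zeta^2\le CN^{-1/6}$.

*Step 2: linearization.* Let $\Omega$ be the $T\times T$ matrix proportional to $1(T/4<|t-s|<3T/4)$ whose rows sum to one. It is symmetric and circulant. The form

$$[y,z]=y^\top(\mathrm{Id}-\Omega)z=\tfrac12\sum_{t,s}\Omega_{ts}(y_t-y_s)(z_t-z_s)$$

is non-negative and vanishes if either argument is constant.

Choose an orthonormal basis of $\mathcal S$. Let $P_{it}\in\mathbb R^M$ be its value at $X_{it}$ minus the expectation. Then $T\sum_i\mathbb E[P_{it}P_{it}^\top]=\mathrm{Id}$, and $|P_{it}|\le\zeta$ by (A.8).

Let $g^\circ\in\mathcal S$ be the centred interpolant of $g_k$, so that $\sup|g_k-g^\circ|\le CM^{-2}$. The coefficient vector of $\widetilde g_k-g^\circ$ is $\Gamma^{-1}(Z+R)$, where, entrywise,

$$\Gamma=\sum_i[P_i,P_i^\top],\qquad Z=\sum_i[P_i,\varepsilon_i-\overline U_i],\qquad R=\sum_i[P_i,(g_k-g^\circ)(X_i)].$$

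Fix unit vectors $u,u'$, and put $A_{it}=u^\top P_{it}$ and $A'_{it}=u'^\top P_{it}$. By Lemma B.3 and independence across $i$,

$$\mathbb E\big(u'^\top(\Gamma-\mathrm{Id})u\big)^2\le C\log^4T\sum_i\big(T\,\mathbb E[A_{it}^2A_{it}'^2]+\mathbb EA_{it}^2\,\mathbb EA_{it}'^2\big),$$

up to a term smaller than every power of $1/T$. Summing over $u'$ in an orthonormal basis gives

$$\mathbb E|(\Gamma-\mathrm{Id})u|^2\le C\zeta^2\log^4T. \tag{A.9}$$

Summing over $u$ as well shows that $\Gamma-\mathrm{Id}=o_p(1)$ in Frobenius norm. The Cauchy–Schwarz inequality for $[\cdot,\cdot]$ then gives $|R|=O_p(\sqrt NM^{-2})=o_p(1)$.

Next, write

$$u^\top Z=\sum_{i,t}A_{it}\varepsilon_{it}-\sum_iA_i^\top\Omega\varepsilon_i-\frac1{n-1}\sum_i\sum_{j\ne i}[A_i,U_j], \tag{A.10}$$

where $j$ runs over all other individuals in the panel. The first term has bounded variance by Lemma B.2. The second has second moment $O(\log^4T/T)$ by Lemma B.3.

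In the third term, two summands are uncorrelated unless they involve the same unordered pair $\{i,j\}$. Also $\mathbb E([A_i,U_j]^2)\le CT\,\mathbb EA_{it}^2$, since the covariance matrix of $U_j$ has bounded operator norm. The third term therefore has second moment $O(1/n)$.

It follows that $|Z|=O_p(\sqrt M)$. Together with (A.9), this gives

$$|u^\top(\Gamma^{-1}-\mathrm{Id})Z|\le|(\Gamma-\mathrm{Id})u|\,|\Gamma^{-1}Z|=O_p(\zeta\sqrt M\log^2T)=o_p(1).$$

Now let $u$ be the coefficient vector of $\psi_w/\|\psi_w\|$. Since $\int K_h(x-w)g^\circ(x)dx=g_k(w)+h^2B_k(w)+o(h^2)$, we arrive at

$$\widehat g_k(w)-g_k(w)-h^2B_k(w)=\|\psi_w\|\,u^\top Z+o_p(e_N).$$

This proves (i). If $n\to\infty$, the right-hand side equals $L+o_p(e_N)$ by (A.10).

*Step 3: normality.* We have $L/\|\psi_w\|=\sum_{i,t}A_{it}\varepsilon_{it}$. Divide each series into blocks of length $p=\lceil\log^3T\rceil$, separated by gaps of length $q=\lceil\log^2T\rceil$. By Lemma B.2, the omitted terms have variance $O(q/p+p/T)=o(1)$, and the covariances between different blocks sum to $o(1)$.

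By the covariance inequality for bounded variables, the characteristic function of the sum of the blocks differs by $O(Ne^{-cq})=o(1)$ from that for independent blocks. The fourth moments of the block sums add up to at most $Cp^3\zeta^2=o(1)$. Lyapunov's theorem gives (ii).

*Step 4: the variance under (iii).* Here $h=o(\ell^2)$. Let $\psi_0$ be the linear interpolant of $K_h(\cdot-w)/(Nf_*)$. It is supported within $2h$ of $w$, and $\sup|N\psi_0\bar f-K_h(\cdot-w)|=o(1/h)$. Its support meets at most $Cn_k\ell$ windows, and $|\mathbb E\psi_0(X_{it})|\le C/(N\ell)$.

For $\varphi\in\mathcal S$ with $\|\varphi\|=1$, put $\varphi^\circ=\varphi-\bar\varphi(w)$. Then

$$\langle\psi_0-\psi_w,\varphi\rangle=\int\big(N\psi_0\bar f-K_h(\cdot-w)\big)\varphi^\circ-T\sum_i\mathbb E\psi_0(X_{it})\,\mathbb E\varphi^\circ(X_{it})-\bar\varphi(w).$$

By (A.7), the three terms are $o((Nh)^{-1/2})$, $O((N\ell)^{-1/2})$ and $O((N\ell^2)^{-1/2})$. Since $\psi_0$ belongs to $\mathcal S$ up to a constant, $\|\psi_0-\psi_w\|^2=o(1/(Nh))$. By Lemma B.2, $L$ therefore differs from $L_0=\sum_{i,t}\psi_0(X_{it})\varepsilon_{it}$ by a term with second moment $o(1/(Nh))+O(1/(N\ell))=o(1/(Nh))$.

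The diagonal terms of $\operatorname{Var}L_0$ sum to $(Nh)^{-1}(v_*f_*^{-2}\int K^2+o(1))$. By Hölder's inequality with exponents $4,4,2$, the joint density bound in (C2), and Lemma B.2, a covariance at lag $j\ge1$ is at most

$$C(Nh)^{-2}\,\frac h\ell\,\min\big\{(h/\ell)^{1/2},e^{-cj}\big\}$$

in absolute value. Summing over $j$, $t$ and the $O(n_k\ell)$ relevant individuals gives $o(1/(Nh))$. Hence $Nh\operatorname{Var}L\to v_*f_*^{-2}\int K^2$. Part (iii) follows from (ii) if $v_*>0$, and from Step 2 and Chebyshev's inequality if $v_*=0$. □

### Proof of Theorem 4.1

Let $(x_0,k,k')$ attain the minimum defining $D$, and put $\Delta=g_k-g_{k'}$. We first construct a set $\mathcal A\subset G_k$ of size $\nu^{1-o(1)}$ such that each interval of length $d$ contains $\mu_i$ for only $o(nd)$ of its members and, after perturbing $g_k$,

$$\operatorname{Var}\Delta(X_{it})=(1+o(1))s^2D^2\quad\text{uniformly over }i\in\mathcal A. \tag{A.11}$$

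For $r=1$, order the members of $G_k$ with $|\mu_i-x_0|\le d+1/\log n$ by $\mu_i$, and keep every $\lceil\log n\rceil$-th. Then (A.11) holds by continuity of $\Delta'$, without any perturbation.

For $r\ge2$, use (S), $d\le C\ell$ and the pigeonhole principle. They give a set $\mathcal A\subset G_k$ of size of order $nd/\log n$ and a member $i_*$ such that $|\mu_{i_*}-x_0|\le d$ and $|\mu_i-\mu_{i_*}|\le\ell/\log n$ for $i\in\mathcal A$. Let $q$ be the Taylor polynomial of $\Delta$ of degree $r$ at $\mu_{i_*}$, and put $q_*=\Delta^{(r)}(\mu_{i_*})\,s\,\pi_{i_*}$.

The polynomial $q-q_*$ has degree less than $r$. Its derivatives of orders $1\le j<r$ at $\mu_{i_*}$ tend to zero, because $\Delta^{(j)}(x_0)=0$ and $q_*^{(j)}(\mu_{i_*})=O(\ell^{r-j})$. We centre it to have integral zero and subtract it from $g_k$. This is an admissible perturbation. Afterwards, $\Delta=q_*+\text{const}+o(\ell^r)$ within distance $2\ell$ of $\mu_{i_*}$. Shifting the argument by $o(\ell)$ changes $q_*$ by $o(\ell^r)$ there, so (A.11) follows.

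Now toss independent fair coins for the members of $\mathcal A$. Depending on its coin, $i$ either stays in $G_k$ with $\alpha_i=0$ or moves to $G_{k'}$ with $\alpha_i=\mathbb E\Delta(X_{it})$. All resulting partitions are admissible, and the partition determines the coins.

Given the regressors, the Bayes error for coin $i$ is $\Phi(-\sqrt{V_i}/(2\sigma))$, where $\Phi$ is the standard normal distribution function and $V_i=\sum_t(\Delta(X_{it})-\mathbb E\Delta(X_{it}))^2$. This is a convex function of $V_i$. By Jensen's inequality and (A.11), the unconditional error is at least

$$\Phi\Big(-\sqrt{(2-\delta/4+o(1))\log\nu}\Big)\ge\nu^{-1+\delta/9}$$

for large $T$. The individuals are independent, so no estimator finds all coins with probability above $(1-\nu^{-1+\delta/9})^{|\mathcal A|}=o(1)$. □

### Proof of Theorem 4.2

Compare the curve $g_k$ and $\alpha_i=0$ with the curve $g_k+\varphi$ and $\alpha_i=-\mathbb E\varphi(X_{it})$ for $i\in G_k$. The Kullback–Leibler divergence between the two laws is $\|\varphi\|^2/(2\sigma^2)$.

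Let $\chi$ be smooth with compact support, $\int\chi=0$, $\chi(0)\ne0$ and $|\chi''|\le1$. Consider

$$\varphi_1(x)=N^{-2/5}\chi\big(N^{1/5}(x-w)\big),\qquad\varphi_2(x)=(N\ell^2)^{-1/2}\cos\big(2\pi(x-w)\big).$$

Both are admissible for large $T$. Moreover, $\|\varphi_1\|^2\le N\int\varphi_1^2\bar f\le C$ and $\|\varphi_2\|^2\le N\ell^2\sup|\varphi_2'|^2\le C$. At least one of them satisfies $|\varphi(w)|\ge ce_N$. Any test between two laws with divergence at most $\kappa$ has maximal error probability at least $e^{-\kappa}/4$ (Tsybakov, 2009, Theorem 2.2). This proves the claim. □

## Appendix B

We use two standard facts about a strong mixing coefficient $\alpha$.

- *Davydov's inequality* (Bosq, 1998, Corollary 1.1): if $1/p+1/q<1$, then $|\operatorname{Cov}(A,B)|\le C\alpha^{1-1/p-1/q}\|A\|_p\|B\|_q$.
- *Coupling* (Rio, 2017, Chapter 5): let $B_1,B_2,\dots$ be real variables bounded by $H$, each with mixing coefficient at most $\alpha$ relative to its predecessors. On an enlarged probability space, there are independent $B_s^*$ with the same marginal laws and $\mathbb E|B_s-B_s^*|\le CH\alpha$.

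A quantity is called *negligible* if it is smaller than every power of $1/T$.

**Lemma B.1.** *Let $W_t$ be centred and strictly stationary, with $\mathbb E|W_t|^\theta\le C$ for some $\theta>4$ and mixing coefficients at most $CTe^{-cj}$. Suppose that $\operatorname{Var}(\sum_{t\le p}W_t)\le vp$ for all $p\ge\log T$, where $(\log T)^{-2}\le v\le C$. There is $\eta=\eta(\theta)>0$ such that, for large $T$ and $0\le x\le\log T$,*
$$\mathbb P\Big(\Big|\sum_{t=1}^TW_t\Big|>\Big(x+\frac1{\log T}\Big)\sqrt T\Big)\le3e^{-x^2/(2v)}+CT^{-1-\eta}.$$

**Proof.** Choose $0<\eta<1/12$ with $\theta(1/2-2\eta)\ge2+\eta$, and let $\tau=T^{1/2-2\eta}$. Then $\mathbb P(\max_t|W_t|>\tau)\le CT^{-1-\eta}$. Let $W_t'$ be $W_t1(|W_t|\le\tau)$ minus its mean. The means sum to $O(T\tau^{-3})=o(1)$, and $\|W_t-W_t'\|_2\le C/\tau$.

Divide the $W_t'$ into alternating blocks of lengths $p=\lceil T^\eta\rceil$ and $q=\lceil\log^2T\rceil$. The leftover terms contribute $O(p\tau)=o(\sqrt T/\log T)$. Couple the long blocks, and separately the short blocks, with independent copies. This changes the total by more than one only with negligible probability.

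A long block sum is bounded by $2p\tau$ and has variance at most $p(v+T^{-\eta})$. By Bernstein's inequality, the total of the coupled long blocks exceeds $x\sqrt T$ in absolute value with probability at most

$$2\exp\Big(-\frac{x^2}{2v+C(1+x)T^{-\eta}}\Big)\le3e^{-x^2/(2v)}.$$

The short block sums are bounded by $2q\tau$, and their variances add up to $O(Tq^2/p)$. By Bernstein's inequality again, their total exceeds $\sqrt T/(2\log T)$ in absolute value with negligible probability. □

**Lemma B.2.** *Under (C1)–(C3), for all $\varphi\in L_2(f_i)$ and $j\ge0$,*
$$\big|\mathbb E[\varphi(X_{i0})\varepsilon_{i0}\,\varphi(X_{ij})\varepsilon_{ij}]\big|\le Ce^{-cj}\,\mathbb E\varphi^2(X_{i0}).$$

**Proof.** For $j<j^*$, use the Cauchy–Schwarz inequality. For $j\ge j^*$, consider the bilinear form $\mathbb E[\varphi(X_{i0})\varepsilon_{i0}\psi(X_{ij})\varepsilon_{ij}]$, with norms taken under $f_i$. The joint density of $(X_{i0},X_{ij})$ is at most $Cf_i(x)f_i(y)$, so (C3) bounds the form by $C\|\varphi\|_1\|\psi\|_1$. Davydov's inequality bounds it by $Ce^{-cj}\|\varphi\|_\infty\|\psi\|_\infty$. The Riesz–Thorin theorem, applied between $L_1\to L_\infty$ and $L_\infty\to L_1$, gives the bound $Ce^{-cj/2}\|\varphi\|_2\|\psi\|_2$. □

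**Lemma B.3.** *Let (C1) hold, and let $A_t$ and $B_t$ be centred functions of $(X_{it},\varepsilon_{it})$ with bounded $\theta$-th moments, $\theta>4$. Then $\mathbb E[A^\top\Omega B]$ is negligible. Moreover, up to negligible terms,*
$$\operatorname{Var}\Big(\sum_tA_tB_t\Big)\le CT\log^2T\ \mathbb E[A_1^2B_1^2],\qquad\mathbb E(A^\top\Omega B)^2\le C\log^4T\ \mathbb EA_1^2\,\mathbb EB_1^2.$$

**Proof.** Let $q=\lceil\log^2T\rceil$. By Davydov's inequality, the expectation of a product of at most four of the variables factorizes across any time gap longer than $q$, up to a negligible error. This gives the first claim, since $\Omega_{ts}=0$ for $|t-s|\le T/4$. It also gives the variance bound, once the covariances at lags up to $q$ are bounded by the Cauchy–Schwarz inequality.

For the last claim, expand the square as $\sum\Omega_{ts}\Omega_{t's'}\mathbb E[A_tB_sA_{t'}B_{s'}]$. A term is negligible if one index is further than $q$ from all the others. Since $|t-s|$ and $|t'-s'|$ exceed $T/4$, the indices of every other term form two close pairs that are far apart. These are either $(t,t')$ and $(s,s')$, or $(t,s')$ and $(s,t')$. There are $O(T^2q^2)$ such terms. After factorization, each expectation is at most $\mathbb EA_1^2\,\mathbb EB_1^2$ in absolute value. As $\Omega_{ts}\le C/T$, the bound follows. □
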